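# Locally Private Frequency Estimation with Optimal Variance in Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that estimates frequencies over a very large domain cannot keep a counter for every element. Apple's Count Mean Sketch hashes the domain instead, but hash collisions dominate its worst-case variance until the sketch has about as many cells as there are users. We give an unbiased, $\epsilon$-local differentially private sketch that is quadratically smaller. Let $\nu=4e^\epsilon/(e^\epsilon-1)^2$ be the optimal variance per user on large domains. For $n$ users and any fixed $\delta>0$, the sketch estimates each count $f(d)$ with variance at most $(1+\delta)(\nu n+f(d))$. It keeps $O(\sqrt{n/\nu})$ counters and reads six entries per query. We also prove a matching lower bound for every non-interactive protocol. On a domain of size $p\ge\max\{2,1/\nu\}$, and outside degenerate ranges of $n$, a one-pass server needs $\Theta(\min\{p,\sqrt{n/\nu}\}\log(\nu n))$ bits to reach this accuracy.

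## 1 Introduction

Services that learn which words or websites are popular often do so under local differential privacy, where each record is randomized on its owner's device. How accurate can the resulting counts be? How much must the server remember to produce them? We answer the second question at the best possible accuracy.

Our starting point is the Count Mean Sketch (CMS) of Apple's Differential Privacy Team [1]. Let $f(d)$ be the number of users holding $d$, and let $F_2=\sum_x f(x)^2$. The main utility theorem [1, Theorem 4.2] says that a $k\times m$ sketch gives an unbiased estimate with

$$\mathbf{Var}[\tilde f(d)]\le\Big(\frac m{m-1}\Big)^2\Big(\frac{e^{\epsilon/2}}{(e^{\epsilon/2}-1)^2}\,n+\frac nm+\frac{F_2}{km}\Big).\tag{1}$$

Other randomizers replace the first term by $\nu n+f(d)$, where the constant

$$\nu=\frac{4e^\epsilon}{(e^\epsilon-1)^2}$$

is optimal. Our concern is the last term. Since $F_2$ can equal $n^2$, it forces a sketch with order $n/\nu$ cells. Taking medians permits a much smaller sketch, but the known guarantees then give up both unbiasedness and the optimal constant. We show that neither has to be given up.

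We make three contributions.

1. We introduce the Gated Count Mean Sketch. In its variance bound, each count in $F_2$ is clipped near the noise level. The worst-case collision error then decays quadratically in the sketch size (Theorem 4.4).
2. We obtain an unbiased oracle with variance $(1+\delta)(\nu n+f(d))$ from $O_\delta(\sqrt{n/\nu})$ counters, with constant query time (Theorem 6.1).
3. We prove that its memory, measured in bits, is optimal up to a constant factor. The lower bound allows arbitrary randomizers, public coins, bias, and any constant-factor loss in accuracy (Theorems 5.2 and 6.2).

## 2 Related Work

The variance $\nu n+f(d)$ is attained by the optimized unary encoding of Wang et al. [15]. Ye and Barg [18] proved that subset selection is asymptotically optimal. Pan [14] gave a finite-sample bound for unbiased estimators, which implies a worst-case variance of at least $(1-o(1))\nu n$ as $p/e^\epsilon\to\infty$. Pairwise independent RAPPOR [10], projective geometry response [9] and Pan's optimized CMS [14] approach this value with short reports. These protocols either retain the reports or read their estimates from a table through an affine map. Proposition 5.1 shows that such a table needs $\Omega(\min\{p,n/\nu\})$ entries.

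Bassily et al. [3] reduced server memory to $\tilde O(\sqrt n)$ by splitting the users among hash functions and taking medians. Wu and Wirth [16] obtained order-optimal error for $\epsilon=O(1)$ in the same memory. Theirs is the closest earlier algorithm. Neither work provides unbiasedness or the optimal constant.

Our algorithm borrows several ideas. Preferring the less loaded of several buckets is the principle of Count-Min [7]. Larsen, Pagh and Tětek [13] showed, without privacy, that a constant number of rows can make the variance decay quadratically in the width. The centering of a cell follows [1], and the splitting of users follows [3]. What we add is a gate that discards a row rarely enough to preserve the optimal constant, and does so without creating bias.

For lower bounds, Braverman, Garg and Woodruff [4] showed that computing the majority of a stream of $n$ random bits takes $\Omega(\log n)$ memory. They also proved direct sum versions, which were extended to several passes in [5]. Our telescoping of information over time scales follows their approach. Wu, Wang and Deng [17, Lemma B.3] proved that a $B$-bit one-pass algorithm for $D$-dimensional Gaussian data retains Fisher information of trace $O(n(B+D)/\log n)$. Lemma B.2 is a counterpart for arbitrary bounded scores that need not be identically distributed. We need that generality because the protocol chooses the distribution of its reports. Combining the trace of the Fisher information with the van Trees inequality [11] under local privacy is the method of Barnes, Chen and Özgür [2]. The space lower bounds of Epasto, Lyu and Manurangsi [8] concern a different setting, in which a private algorithm sees the raw data.

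## 3 Background and System Overview

User $i\in[n]$ holds an element $d^{(i)}$ of a domain $\mathcal D$ of size $p$. The dataset is arbitrary and fixed, and $f(d)=|\{i:d^{(i)}=d\}|$. As in [1], means and variances include the randomness of the hash functions. We call an oracle $\tilde f$ **$K$-accurate** if, for every dataset and every $d$,

$$\mathbb E\big[(\tilde f(d)-f(d))^2\big]\le K(\nu n+f(d)).$$

### 3.1 Differential Privacy

**Definition 3.1** (Local randomizer [12]). A randomized map $\mathcal A$ with finite range is an $\epsilon$-local randomizer if $\Pr[\mathcal A(d)=y]\le e^\epsilon\Pr[\mathcal A(d')=y]$ for all $d,d',y$.

A non-interactive protocol first draws public randomness $\omega$. Each user then independently sends one report $Y_i=\mathcal A_i^\omega(d^{(i)})$. The protocol is **$\epsilon$-local differentially private** if every $\mathcal A_i^\omega$ is an $\epsilon$-local randomizer.

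### 3.2 Server Model

Reports arrive in a uniformly random order $\sigma$, as they do after the ingestion stage of [1]. A **$B$-bit server** moves through states $s_0,\dots,s_n$ in a set of size at most $2^B$. The initial state does not depend on the reports. The state $s_t$ is a randomized function of $s_{t-1}$ and $Y_{\sigma(t)}$, and queries are answered from $s_n$.

The server may consult $t$, $\omega$ and $\sigma$ for free, and its computation is unrestricted. Our lower bound therefore also covers servers that must work for every arrival order. Our algorithm ignores the order, and its public randomness consists of four hash functions.

## 4 Algorithms

The sketch reduces $\mathcal D$ to a small set $\mathcal U$ and runs an existing randomizer there. We describe that component first.

### 4.1 Base Randomizers

**Definition 4.1.** Let $a>0$ and $b\ge0$. An **$(a,b)$-base** on $\mathcal U$ is an $\epsilon$-local randomizer $\mathcal R$ with decoding functions $(z_v)_{v\in\mathcal U}$ such that, for all $u,v\in\mathcal U$,

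$$\mathbb E[z_v(\mathcal R(u))]=\mathbb 1\{u=v\},\qquad \mathbf{Var}[z_v(\mathcal R(u))]\le a+b\,\mathbb 1\{u=v\}.$$

The bit flipping in CMS is a base with $a=e^{\epsilon/2}/(e^{\epsilon/2}-1)^2$ and $b=0$. The Hadamard randomizer of [1] is one with $a=\nu+1$ and $b=0$.

For the optimal constant we use the construction of Feldman and Talwar [10]. Let $q$ be prime and identify $\mathcal U$ with a subset of $\mathbb F_q^t$. Put $\rho_0=1/(e^\epsilon+1)$, fix $\Omega\subset\mathbb F_q$ of size $\lceil\rho_0q\rceil$, and let $\rho=|\Omega|/q$. On input $u$, draw $\alpha\in\mathbb F_q^t$ uniformly. Independently toss a fair coin, and draw $c$ uniformly from $\Omega$ on heads and from its complement on tails. Report $(\alpha,\gamma)$ with $\gamma=c-\langle\alpha,u\rangle$, and decode by

$$z_v(\alpha,\gamma)=\frac{\mathbb 1\{\langle\alpha,v\rangle+\gamma\in\Omega\}-\rho}{1/2-\rho}.$$

**Lemma 4.2.** *Let $0<\eta\le1/16$ and $q\ge q_0:=1/(\eta\min\{\rho_0,1/2-\rho_0\})$. This construction is an $(a,1)$-base with $\nu\le a\le(1+4\eta)\nu$.*

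*Proof.* We have $\rho_0\le\rho\le(1+\eta)\rho_0$ and $1/2-\rho\ge(1-\eta)(1/2-\rho_0)>0$. The probability of a report takes two values, whose ratio is $(1-\rho)/\rho\in(1,e^\epsilon]$.

The indicator in $z_u$ has mean $1/2$. For $v\ne u$, the value $c+\langle\alpha,v-u\rangle$ is uniform, so the indicator in $z_v$ has mean $\rho$. The means are therefore correct. The variance is $a=\rho(1-\rho)/(1/2-\rho)^2$ for $v\ne u$, and $a+1$ for $v=u$. Finally, $a$ increases with $\rho$ and equals $\nu$ at $\rho_0$, and $a\le\nu(1+\eta)/(1-\eta)^2\le(1+4\eta)\nu$. □

### 4.2 Private Gated Count Mean Sketch

The Gated Count Mean Sketch (GCMS) has two rows. A row has $m$ blocks, and a block has $r=\eta^{-2}$ cells. Here $m$ and $1/\eta\ge16$ are powers of two. For $j=1,2$, draw three-wise independent hash functions $h_j:\mathcal D\to[m]$ and $g_j:\mathcal D\to[r]$, all four independently. In row $j$, element $d$ lies in cell $g_j(d)$ of block $h_j(d)$. Fix an $(a,b)$-base on $\mathcal U=[m]\times[r]$, and write $\beta=b+1$.

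A row estimates $f(d)$ by comparing the cell of $d$ with the rest of its block. Normally the server averages the two rows. A small sample of users, the *gate*, measures the block loads, and the server drops a row whose block looks much heavier than the other. The gate never sees $g_1$ or $g_2$, so collisions within a block still cancel in expectation whatever it decides.

#### 4.2.1 Client-Side Algorithm

Set $P_{\rm gate}=P_{\rm block}=\eta$ and $P_{\rm cell}=1/2-2\eta$.

**Algorithm 1** (Client, on input $d$).

1. Choose a group $(c,j)\in\{\mathrm{gate},\mathrm{block},\mathrm{cell}\}\times\{1,2\}$ with probability $P_c$.
2. If $c=\mathrm{cell}$, set $u=(h_j(d),g_j(d))$. Otherwise set $u=(h_j(d),1)$.
3. Send $(c,j,\mathcal R(u))$.

**Theorem 4.3** (Privacy guarantee). *GCMS is $\epsilon$-local differentially private.*

*Proof.* Fix the hash functions. A report $(c,j,y)$ has probability $P_c\Pr[\mathcal R(u)=y]$. Changing $d$ changes only $u$, and hence changes this probability by a factor of at most $e^\epsilon$. □

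#### 4.2.2 Server-Side Algorithm

The sketch entries are $M_{c,j}[v]=P_c^{-1}\sum_y z_v(y)$, where $y$ ranges over the reports of group $(c,j)$. The noise in a load estimate grows with the load, so the gate compares loads after applying

$$\psi(x)=\beta^{-1}\sqrt{an+\beta\max\{x,0\}}.$$

**Algorithm 2** (Server, on query $d$).

1. For $j=1,2$, read
$$G_j=M_{\mathrm{gate},j}[h_j(d),1],\qquad T_j=M_{\mathrm{block},j}[h_j(d),1],\qquad C_j=M_{\mathrm{cell},j}[h_j(d),g_j(d)].$$
2. If $|\psi(G_1)-\psi(G_2)|\le2/\eta$, set $w_1=w_2=1/2$. Otherwise give weight $1$ to the row with the smaller $G_j$ and weight $0$ to the other.
3. Return $\displaystyle\tilde f(d)=\sum_{j=1}^2w_j\,\frac{rC_j-T_j}{r-1}$.

Appendix A proves the following bound.

**Theorem 4.4** (Utility guarantee). *Fix a dataset and $d\in\mathcal D$. Put*

$$V=an+\beta f(d),\qquad\tau=10\sqrt V/\eta,\qquad F_2^{\tau}=\sum_{x\in\mathcal D}\min\{f(x),\tau\}^2.$$

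*Then $\mathbb E[\tilde f(d)]=f(d)$ and*

$$\mathbf{Var}[\tilde f(d)]\le an+bf(d)+16\eta V+\frac{280\beta n}{m}+\frac6{mr}\min\Big\{F_2,\ F_2^{\tau}+\frac{n^2}m\Big\}.$$

The sketch has $O(mr)$ entries, so the last term is never more than a constant times the last term of (1) at equal size. It can be far smaller. Since $F_2^\tau\le\tau n$ and $2\sqrt V\,n/m\le V+n^2/m^2$, every dataset satisfies

$$\mathbf{Var}[\tilde f(d)]\le an+bf(d)+46\eta V+\frac{280\beta n}m+31\eta\,\frac{n^2}{m^2}.\tag{2}$$

## 5 Balancing Utility, Privacy, and Server Memory

We now ask how far memory can be reduced. A standard rank argument shows that a nonlinear step such as the gate is necessary. It applies to both known-dictionary sketches of [1] with $S=km$.

**Proposition 5.1.** *Suppose that, for each $\omega$, the vector $(\tilde f(d))_{d\in\mathcal D}$ is an affine function of $S$ stored real numbers. If $\tilde f$ is $K$-accurate, then $2S+2\ge\min\{p,(n-2K)/(2K\nu)\}$.*

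*Proof.* Assume $N=2S+2\le p$, and restrict attention to $N$ elements. Given $\omega$, the estimates lie in a linear subspace of $\mathbb R^N$ of dimension at most $N/2$. Consider the $N$ datasets in which all users hold the same element $x$. The squared distances of their histograms $ne_x$ from this subspace sum to at least $n^2N/2$. Accuracy bounds the expected sum by $K(N^2\nu n+Nn)$. Rearranging gives the claim. □

The next theorem makes no assumption about the randomizers or the decoder. It is proved in Appendix B.

**Theorem 5.2** (Memory lower bound). *For every $K\ge1$ there are $c_K,C_K>0$ with the following property. Suppose that*

$$p\ge\max\{2,1/\nu\},\qquad C_K\le\nu n\le n^2/C_K.\tag{3}$$

*Consider a non-interactive $\epsilon$-local differentially private protocol with a $B$-bit server. If*

$$\Pr\big[(\tilde f(d)-f(d))^2>K(\nu n+f(d))\big]\le1/400$$

*for every dataset and every $d$, then $B\ge c_K\min\{p,\sqrt{n/\nu}\}\log(\nu n)$.*

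The second condition in (3) says that the noise level $\sqrt{\nu n}$ lies between a large constant and a small fraction of $n$. By Markov's inequality, every $K$-accurate oracle meets the hypothesis with $400K$ in place of $K$.

## 6 Results

### 6.1 Optimal Variance from a Small Sketch

**Theorem 6.1.** *Let $0<\delta\le1$ and $1\le\nu n\le n^2$. On every domain, GCMS can be configured so that it is unbiased and*

$$\mathbf{Var}[\tilde f(d)]\le(1+\delta)(\nu n+f(d))$$

*for every dataset and every $d$. It keeps $O(\delta^{-2}\sqrt{n/\nu}+\delta^{-3}/\nu)$ counters with values in $\{0,\dots,n\}$. Reports have $O(\log(2n/\delta))$ bits, and a query reads six sketch entries.*

*For fixed $\epsilon$ and $\delta$, reports have $\frac12\log_2n+O(1)$ bits, and the server builds the sketch in $O(n)$ word operations using $O(\sqrt n)$ counters.*

*Proof.* Let $\eta$ be the largest power of two not exceeding $\delta/700$. Let $m$ be the smallest power of two that is at least $\max\{\sqrt{n/\nu},1/(\eta\nu)\}$. Use Lemma 4.2 with the smallest admissible $q$ and $t$.

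Put $W=\nu n+f(d)$. Then $\beta=2$, $V\le2W$, $n/m\le\eta W$ and $n^2/m^2\le W$. By (2), the variance is at most

$$(1+4\eta+92\eta+560\eta+31\eta)W\le(1+\delta)W.$$

For each group, the server stores the number of reports and, for each $v\in\mathcal U$, the number with $\langle\alpha,v\rangle+\gamma\in\Omega$. These $O(mr)$ counters determine the sketch. There are at most $6q^{t+1}\le6q^2mr$ possible reports, and $q=O(\max\{e^\epsilon,1/\epsilon\}/\delta)=O(n/\delta)$. This gives the report lengths.

For fixed $\epsilon$ and $\delta$, the prime $q$ is constant. The server can then keep a histogram of the $O(\sqrt n)$ possible reports, with one increment per user. It converts the histogram at the end by dynamic programming, as in [9]. For one group, let $N_l(v_1,\dots,v_l;\alpha_{l+1},\dots,\alpha_t;c)$ count the reports that have these last coordinates and satisfy $\gamma+\sum_{i\le l}\alpha_iv_i=c$. Then $N_0$ is the histogram, each entry of $N_{l+1}$ is a sum of $q$ entries of $N_l$, and the required counters are $\sum_{c\in\Omega}N_t(v;c)$. This takes $O(\sqrt n\log n)$ operations and two tables at a time. □

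### 6.2 The Memory Needed for Optimal Accuracy

**Theorem 6.2.** *Fix $K>1$ and assume (3) with a sufficiently large constant. The least memory of a $K$-accurate, non-interactive, $\epsilon$-local differentially private oracle is*

$$\Theta\big(\min\{p,\sqrt{n/\nu}\}\,\log(\nu n)\big)\text{ bits}.$$

*The implied constants depend only on $K$, and an unbiased oracle attains the bound.*

*Proof.* Theorem 5.2 gives the lower bound. For the upper bound, let $\delta=\min\{K-1,1\}$. If $p>\sqrt{n/\nu}$, use Theorem 6.1. Otherwise apply Lemma 4.2 directly with $\mathcal U=\mathcal D$ and the same $\eta$, and sum the decoded reports. In both cases $U=|\mathcal U|$ satisfies $1/\nu\le U=O(\min\{p,\sqrt{n/\nu}\})$.

If $\epsilon\le1$, then $\nu\ge1$, and the $O(U)$ counters occupy $O(U\log(\nu n))$ bits.

If $\epsilon>1$, then $q_0=O(1/\nu)$, so we may choose $t=1$ and $q=\Theta(U)$ in Lemma 4.2. Tally the reports with $\alpha=0$ and $\gamma\in\Omega$ in one extra counter per group. Every other report raises at most $|\Omega|\le\nu q$ counters. The $U$ main counters of a group thus sum to at most $\nu nq$. They have at most $\binom{\lfloor\nu nq\rfloor+U}{U}=2^{O(U\log(\nu n))}$ joint values. Each of the $O(1)$ remaining counters takes $O(\log n)$ bits, and $\log n\le\log(\nu n)+\log U$. □

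For fixed $\epsilon$ and $p\ge n$, the comparison is as follows.

| Oracle | Unbiased | Squared error | Server memory |
|---|---|---|---|
| CMS and its Hadamard variant [1] | yes | $O(n)$, constant above $\nu$ | $\Omega(n)$ entries |
| Optimal-variance protocols [9, 10, 14, 15] | yes | about $\nu n+f(d)$ | $\Omega(n)$ entries |
| Median sketch [16] | not guaranteed | $O(n)$ with constant probability | $\tilde O(\sqrt n)$ bits |
| GCMS | yes | $(1+\delta)(\nu n+f(d))$ | $O(\sqrt n\log n)$ bits |
| Any non-interactive protocol | not required | $O(n)$ | $\Omega(\sqrt n\log n)$ bits |

## 7 Conclusion

The collision term of the Count Mean Sketch is a cost of affine decoding. One comparison between two block loads reduces it enough to give unbiased estimates, with the optimal variance constant, in the least possible order of memory.

The improvement is asymptotic. We have not optimized the numerical constants or run experiments, and we do not claim that the dependence on $\delta$ is optimal. The lower bound does not cover interactive protocols or servers that choose the arrival order.

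## References

[1] Differential Privacy Team, Apple. Learning with Privacy at Scale. 2017.

[2] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher Information under Local Differential Privacy. *IEEE JSAIT*, 2020.

[3] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical Locally Private Heavy Hitters. In *NeurIPS*, 2017.

[4] M. Braverman, S. Garg, and D. P. Woodruff. The Coin Problem with Applications to Data Streams. In *FOCS*, 2020.

[5] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A New Information Complexity Measure for Multi-pass Streaming with Applications. arXiv:2403.20283.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] G. Cormode and S. Muthukrishnan. An Improved Data Stream Summary: The Count-Min Sketch and Its Applications. *J. Algorithms*, 2005.

[8] A. Epasto, X. Lyu, and P. Manurangsi. Keeping a Secret Requires a Good Memory: Space Lower-Bounds for Private Algorithms. arXiv:2602.12209.

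[9] V. Feldman, J. Nelson, H. L. Nguyen, and K. Talwar. Private Frequency Estimation via Projective Geometry. arXiv:2203.00194.

[10] V. Feldman and K. Talwar. Lossless Compression of Efficient Private Local Randomizers. In *ICML*, 2021.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli*, 1995.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What Can We Learn Privately? *SIAM J. Comput.*, 2011.

[13] K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, Feature Hashing and the Median of Three. arXiv:2102.02193.

[14] M. Pan. Strict Optimality of Frequency and Distribution Estimation Under Local Differential Privacy. arXiv:2603.11523.

[15] T. Wang, J. Blocki, N. Li, and S. Jha. Locally Differentially Private Protocols for Frequency Estimation. In *USENIX Security*, 2017.

[16] H. Wu and A. Wirth. Asymptotically Optimal Locally Private Heavy Hitters via Parameterized Sketches. arXiv:2106.07815.

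[17] Z. Wu, Z. Wang, and M. Deng. The Cost of Working Memory in Streaming Mean Estimation. arXiv:2610.39540.

[18] M. Ye and A. Barg. Optimal Locally Private Estimation under $\ell_p$ Loss for $1\le p\le2$. *Electron. J. Statist.*, 2019.

## A Proof of the Utility Guarantee for GCMS

Fix $d$. The other elements in its block of row $j$ contribute

$$L_j=\sum_{x\ne d}f(x)\mathbb 1\{h_j(x)=h_j(d)\},\qquad Q_j=\sum_{x\ne d}f(x)^2\,\mathbb 1\{h_j(x)=h_j(d)\}.$$

The indicators have mean $1/m$ and are pairwise independent. In particular, $\mathbb E L_j\le n/m$ and $\mathbb EQ_j\le F_2/m$. Also $Q_j\le L_j^2$. Let $E$ be the event that the server drops a row.

The first lemma holds for any weights that are determined by the gate and take the form used in Algorithm 2.

**Lemma A.1.** *We have $\mathbb E[\tilde f(d)]=f(d)$ and*

$$\mathbf{Var}[\tilde f(d)]\le(1+9\eta)(1+\Pr[E])V-f(d)+\frac{7\beta n}m+\frac4{3r}\sum_j\mathbb E[w_j^2Q_j].$$

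*Proof.* Let $\mathcal F$ be generated by $h_1,h_2$, the set of gate users, and their reports. It determines the weights and is independent of $g=(g_1,g_2)$. Let $f'\le f$ be the histogram of the remaining users, and put $\kappa=1/(1-2\eta)$.

Given $(\mathcal F,g)$, the remaining users act independently and join group $(c,j)$ with probability $\kappa P_c$. Write $\tilde f(d)=\sum_iX_i$ as the sum of their contributions. Then

$$\mathbb E[X_i\mid\mathcal F,g]=\kappa\sum_jw_j\Gamma_j(d^{(i)}),\qquad\Gamma_j(x)=\mathbb 1\{h_j(x)=h_j(d)\}\,\frac{r\,\mathbb 1\{g_j(x)=g_j(d)\}-1}{r-1}.$$

We have $\Gamma_j(d)=1$. Given $\mathcal F$, the variables $\Gamma_j(x)$ with $x\neq d$ are centered and pairwise uncorrelated, with variance $\mathbb 1\{h_j(x)=h_j(d)\}/(r-1)$. Since $w_1+w_2=1$, it follows that $\mathbb E[\tilde f(d)\mid\mathcal F]=\kappa f'(d)$. The variable $f'(d)$ is binomial with parameters $f(d)$ and $1/\kappa$, which proves unbiasedness.

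The law of total variance gives three terms. The first is

$$\mathbf{Var}[\kappa f'(d)]=(\kappa-1)f(d).\tag{4}$$

Because $\kappa^2/(r-1)\le4/(3r)$, the second is

$$\mathbb E\,\mathbf{Var}\big[\mathbb E[\tilde f(d)\mid\mathcal F,g]\ \big|\ \mathcal F\big]\le\frac4{3r}\sum_j\mathbb E[w_j^2Q_j].\tag{5}$$

For the third, note that $\mathbb E[z_v(\mathcal R(u))^2]\le a+\beta\mathbb 1\{u=v\}$. A user joins only one group, and sharing a cell implies sharing a block. Hence

$$\mathbb E[X_i^2\mid\mathcal F,g]\le2\Lambda\sum_jw_j^2\big(a+\beta\mathbb 1\{h_j(d^{(i)})=h_j(d)\}\big),$$

where

$$\Lambda=\frac{\kappa\,(r^2/P_{\rm cell}+1/\eta)}{2(r-1)^2}=\frac{(1-4\eta)^{-1}+\eta^3/2}{(1-2\eta)(1-\eta^2)^2}.$$

As a function of $\eta$, $\Lambda$ has nonnegative Taylor coefficients and so is convex. It equals $1$ at $0$ and is below $25/16$ at $1/16$. Therefore $\Lambda\le1+9\eta\le25/16$.

Now sum over users, using $2\sum_jw_j^2=1+\mathbb 1_E$. Each of the $f'(d)$ users holding $d$ has conditional mean $\kappa$, so

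$$\mathbf{Var}[\tilde f(d)\mid\mathcal F,g]\le\Lambda V(1+\mathbb 1_E)+2\Lambda\beta(L_1+L_2)-\kappa^2f'(d).$$

Its expectation is at most $\Lambda V(1+\Pr[E])+7\beta n/m-\kappa f(d)$. Adding (4) and (5) completes the proof. □

We next control the noise in the gate. Given $h=(h_1,h_2)$, the variable $G_j$ has mean $\mu_j=f(d)+L_j$ and variance at most $(an+\beta\mu_j)/\eta$. Moreover, $|\psi(G_j)-\psi(\mu_j)|\le|G_j-\mu_j|/\sqrt{an+\beta\mu_j}$. Thus we can write $\psi(G_1)-\psi(G_2)=\Delta+N$, where

$$\Delta=\psi(\mu_1)-\psi(\mu_2)=\frac{L_1-L_2}{\sqrt{V+\beta L_1}+\sqrt{V+\beta L_2}},\qquad\mathbb E[N^2\mid h]\le\frac4\eta.\tag{6}$$

**Lemma A.2.** $\Pr[E]\le4\eta+2F_2^\tau/(mrV)$.

*Proof.* On $E$, either $|N|>1/\eta$ or $|\Delta|>1/\eta$. By (6), the first event has probability at most $4\eta$. The second implies $|L_1-L_2|>2\tau_0$, where $\tau_0=\sqrt{rV}\le\tau$.

Call $x\ne d$ heavy if $f(x)>\tau_0$, and light otherwise. Apply a union bound to collisions with heavy elements. The light parts of $L_1$ and $L_2$ are independent with equal means, so Chebyshev's inequality applies to their difference. This gives

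$$\Pr[|L_1-L_2|>2\tau_0]\le\frac{2\,\#\{\text{heavy }x\}}m+\frac{2\sum_{x\text{ light}}f(x)^2}{4m\tau_0^2}\le\frac{2F_2^\tau}{m\tau_0^2}.\qquad\square$$

**Lemma A.3.** *For $j=1,2$,*

$$\mathbb E[w_j^2Q_j]\le\min\Big\{\frac{F_2}m,\ \frac{F_2^\tau}m+\frac{2n^2}{m^2}+\frac{100r\beta n}m\Big\}.$$

*Proof.* The first bound follows from $w_j\le1$. For the second, take $j=1$ and condition on $h$. If $L_1\le2L_2$, then $Q_1\le2L_1L_2$.

If $L_1>2L_2$, then (6) gives $\Delta\ge L_1/(4\sqrt{V+\beta L_1})$. Row 1 is used only if $\Delta\le2/\eta+|N|$. Therefore

$$\Delta^2\Pr[w_1>0\mid h]\le\big(2/\eta+2/\sqrt\eta\big)^2\le\tfrac{25}4r,$$

and so $L_1^2\Pr[w_1>0\mid h]\le100r(V+\beta L_1)=\tau^2+100r\beta L_1$.

In both cases,

$$\mathbb E[w_1^2Q_1\mid h]\le\min\{Q_1,\tau^2\}+2L_1L_2+100r\beta L_1.$$

The function $\min\{\cdot,\tau^2\}$ is subadditive, so the first term has mean at most $F_2^\tau/m$. The loads $L_1,L_2$ are independent with means at most $n/m$, which bounds the other two terms. □

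*Proof of Theorem 4.4.* By Lemma A.2 and $\eta\le1/16$,

$$(1+9\eta)(1+\Pr[E])V\le V+16\eta V+\frac{25}8\cdot\frac{F_2^\tau}{mr}.$$

Insert this and Lemma A.3 into Lemma A.1, and note that $V-f(d)=an+bf(d)$ and $F_2^\tau\le F_2$. The stated constants follow from $\frac{25}8+\frac83\le6$, $\frac{16}3\le6$ and $7+\frac{800}3\le280$. □

## B Proof of the Memory Lower Bound

We first bound what a small server can remember about a sum of independent vectors. We then apply the bound to the scores of the reports. Auxiliary letters in this appendix are unrelated to the parameters of GCMS.

### B.1 What a Small Server Remembers

Let $Y_1,\dots,Y_n$ be independent. Let $\xi_i=\xi_i(Y_i)$ be centered Euclidean vectors with

$$\|\xi_i\|\le R,\qquad\frac1n\sum_i\mathbb E[\xi_i\xi_i^\top]\preceq\lambda I.$$

A $B$-bit server reads the $Y_i$ in the random order $\sigma$. Extend time by idle steps, so that $s_t=s_0$ for $t<0$ and $s_t=s_n$ for $t>n$. Let $S(a,b)$ be the sum of $\xi_{\sigma(t)}$ over $t\in(a,b]\cap[n]$.

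In this subsection, every conditional expectation, entropy and mutual information is also conditioned on $\sigma$. Outer expectations, including those in entropies and mutual informations, average over $\sigma$. Entropy is in nats, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$.

**Lemma B.1.** *If $a<b\le c$ and $b-a\le\ell$, then*

$$\big\|\mathbb E[S(a,b)\mid s_a,s_c]\big\|_{L^2}\le\sqrt{8\ell\lambda\,\big(H(s_c\mid s_a)-H(s_c\mid s_b)\big)}+\frac{4R^2}{\sqrt\lambda}.$$

*Proof.* Let $\mathcal I$ be the set of users who arrive in $(a,b]$. It is a uniformly random set of a fixed size at most $\ell$. Take independent copies $\xi_i'$, and put

$$\zeta_i=\xi_i-\xi_i',\qquad Z=\sum_{i\in\mathcal I}\zeta_i,\qquad\Xi=\sum_{i\in\mathcal I}\zeta_i\zeta_i^\top.$$

Then $\mathbb E[Z\mid s_a,s_c]=\mathbb E[S(a,b)\mid s_a,s_c]$. Let $P$ project onto the eigenspaces of $\Xi$ with eigenvalue at most $4\ell\lambda$. Given $\sigma$, attaching independent random signs to the $\zeta_i$ preserves their joint law and leaves $\Xi$ and $P$ unchanged. We bound $(I-P)Z$ and $PZ$ separately.

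*Large eigenvalues.* The overall mean $\bar\Xi$ satisfies $\bar\Xi\preceq2\ell\lambda I$. The indicators $\mathbb 1\{i\in\mathcal I\}$ have nonpositive covariances, and positive semidefinite matrices have nonnegative inner products. The cross terms in the variance of $\Xi$ are therefore nonpositive, and

$$\mathbb E\|\Xi-\bar\Xi\|_F^2\le\sum_i\Pr[i\in\mathcal I]\,\mathbb E\|\zeta_i\|^4\le16\ell R^4.$$

A unit eigenvector $v$ of $\Xi$ with eigenvalue $\alpha>4\ell\lambda$ has $v^\top(\Xi-\bar\Xi)v\ge\alpha/2$. Hence $\alpha\le(v^\top(\Xi-\bar\Xi)v)^2/(\ell\lambda)$. Summing over these eigenvectors and using the sign symmetry gives

$$\mathbb E\|(I-P)Z\|^2=\mathbb E\operatorname{tr}((I-P)\Xi)\le\frac{\mathbb E\|\Xi-\bar\Xi\|_F^2}{\ell\lambda}\le\frac{16R^4}\lambda.$$

*Small eigenvalues.* The sign symmetry and $\cosh x\le e^{x^2/2}$ give $\mathbb E[e^{\langle u,PZ\rangle}\mid\sigma]\le e^{2\ell\lambda\|u\|^2}$ for all $u$. Recall the variational inequality $\mathbb E_{\mu'}\phi\le\mathrm{KL}(\mu'\|\mu)+\ln\mathbb E_\mu e^\phi$ [6, Chapter 4]. Take $\mu$ to be the law of $PZ$ given $\sigma$, take $\phi=\langle u,\cdot\rangle$, and optimize over $u$. The mean of any $\mu'$ then has squared norm at most $8\ell\lambda\,\mathrm{KL}(\mu'\|\mu)$.

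Given $\sigma$, the vector $PZ$ is independent of $s_a$. Consequently,

$$\big\|\mathbb E[PZ\mid s_a,s_c]\big\|_{L^2}^2\le8\ell\lambda\,I(PZ;s_c\mid s_a).$$

The Markov property gives $H(s_c\mid s_a,PZ)\ge H(s_c\mid s_a,PZ,s_b)=H(s_c\mid s_b)$. The mutual information is thus at most $H(s_c\mid s_a)-H(s_c\mid s_b)$. The triangle inequality combines the two parts. □

**Lemma B.2.** *For positive integers $J,\ell_0$ with $2^{J-1}\ell_0\le n$,*

$$\Phi_*:=\Big\|\mathbb E\Big[\sum_i\xi_i\ \Big|\ s_n\Big]\Big\|_{L^2}^2\le750\,n\Big(\frac{\lambda B}J+\frac{R^4}{\lambda\ell_0}\Big).$$

*Proof.* Define $\Phi(a,b)=\|\mathbb E[S(a,b)\mid s_a,s_b]\|_{L^2}^2$. By the Markov property, conditioning also on states before time $a$ or after time $b$ does not change this conditional expectation.

*Every time scale carries the final information.* Let $a_0<\dots<a_k$ with $a_0\le0$ and $a_k\ge n$. The vectors $\mathbb E[S(a_{l-1},a_l)\mid s_{a_{l-1}},s_{a_l}]$ are martingale differences, because new reports are independent of past states. They sum to $\mathbb E[\sum_i\xi_i\mid s_{a_0},\dots,s_{a_k}]$. Orthogonality and Jensen's inequality give $\Phi_*\le\sum_l\Phi(a_{l-1},a_l)$. Applying this to the $\ell$ grids of spacing $\ell\le n$ yields

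$$\sum_{c=1}^{2n}\Phi(c-\ell,c)\ge\ell\,\Phi_*.\tag{7}$$

*The scales share one memory.* Put $\ell_j=2^j\ell_0$ for $0\le j<J$, and $\ell_{-1}=0$. Let $H_j(c)=H(s_c\mid s_{c-\ell_j})$, which is nondecreasing in $j$ and has $H_{-1}(c)=0$. Split the window $(c-\ell_j,c]$ at $c-\ell_{j-1}$. Use Lemma B.1 on the older part. On the newer part, condition additionally on $s_{c-\ell_{j-1}}$, which can only increase the norm. We obtain

$$\sqrt{\Phi(c-\ell_j,c)}\le\sqrt{\Phi(c-\ell_{j-1},c)}+\sqrt{8\ell_j\lambda\,(H_j(c)-H_{j-1}(c))}+\frac{4R^2}{\sqrt\lambda}.$$

Set $\gamma_{-1}=0$ and

$$\gamma_j=\Big(\frac1{2n\ell_j}\sum_{c=1}^{2n}\Phi(c-\ell_j,c)\Big)^{1/2},\qquad\delta_j=\frac1{2n}\sum_{c=1}^{2n}\big(H_j(c)-H_{j-1}(c)\big).$$

The entropies telescope, so $\sum_j\delta_j\le B$. Minkowski's inequality over $c$ gives

$$\gamma_j\le\frac{\gamma_{j-1}}{\sqrt2}+\sqrt{8\lambda\delta_j}+\frac{4R^2}{\sqrt{\lambda\ell_0}}.$$

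Sum over $j$, and apply (7) and the Cauchy–Schwarz inequality:

$$\Big(1-\frac1{\sqrt2}\Big)J\sqrt{\frac{\Phi_*}{2n}}\le\Big(1-\frac1{\sqrt2}\Big)\sum_j\gamma_j\le\sqrt{8\lambda JB}+\frac{4JR^2}{\sqrt{\lambda\ell_0}}.$$

Squaring proves the lemma, since $64(1-1/\sqrt2)^{-2}<750$. □

### B.2 The Hard Distribution

Label $2D$ elements of $\mathcal D$ as $(l,\pm)$ for $l\in[D]$. For $\theta\in[-\frac12,\frac12]^D$, let each user independently hold $(l,\pm)$ with probability $(1\pm\theta_l)/(2D)$. Fix $\omega$. The report of user $i$ then has a law of the form

$$q_{i,\theta}(y)=q_{i,0}(y)+\langle\theta,v_i(y)\rangle\ge q_{i,0}(y)/2.$$

We discard outputs of probability zero.

**Lemma B.3.** *There is an orthogonal projection $\Pi$ of rank at least $D/2$, not depending on $\theta$, such that the vectors $\xi_i=\Pi v_i(Y_i)/q_{i,\theta}(Y_i)$ satisfy the assumptions of Section B.1 with*

$$R^2=\frac4{\nu D},\qquad\lambda=\frac4{\nu D^2}.$$

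*Proof.* Fix $i$ and $y$. The $2D$ numbers $x_u=\Pr[\mathcal A_i^\omega(u)=y]/q_{i,0}(y)$ average to $1$ and lie in an interval $[x_*,e^\epsilon x_*]$. Averaging the inequality $(e^\epsilon x_*-x_u)(x_u-x_*)\ge0$ gives

$$\frac1{2D}\sum_u(x_u-1)^2\le(e^\epsilon x_*-1)(1-x_*)\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}=\frac1\nu.$$

It follows that

$$\frac{\|v_i(y)\|^2}{q_{i,0}(y)^2}=\frac1{4D^2}\sum_l\big(x_{(l,+)}-x_{(l,-)}\big)^2\le\frac1{\nu D}.$$

The matrix $\frac1n\sum_{i,y}v_i(y)v_i(y)^\top/q_{i,0}(y)$ therefore has trace at most $1/(\nu D)$. At least $D/2$ of its eigenvalues are at most $2/(\nu D^2)$. Let $\Pi$ project onto their eigenspaces. Both bounds now follow from $q_{i,\theta}\ge q_{i,0}/2$. The $\xi_i$ are centered because $\sum_yv_i(y)=0$. □

*Proof of Theorem 5.2.* Choose

$$A=\lceil22400K\rceil,\qquad D=\Big\lfloor\min\Big\{\frac p2,\sqrt{\frac n{A\nu}}\Big\}\Big\rfloor,\qquad w^2=\frac{A\nu D^2}n\le1,$$

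$$\ell_0=600AD,\qquad J=1+\lfloor\log_2(n/\ell_0)\rfloor,\qquad C_K=600^4A^2.$$

Condition (3) implies

$$D\ge\min\Big\{\frac p3,\frac12\sqrt{\frac n{A\nu}}\Big\}\ge\frac1{3\nu},\qquad\frac n{\ell_0}\ge\frac{\sqrt{\nu n}}{600\sqrt A}\ge(\nu n)^{1/4}.\tag{8}$$

Draw $\theta$ from the density $\varphi(\theta)=\prod_l\frac2w\cos^2(\pi\theta_l/w)$ on $[-w/2,w/2]^D$. Its Fisher information is $4\pi^2/w^2\le40/w^2$ per coordinate. Let $\hat\theta_l$ be $2D\tilde f(l,+)/n-1$, clipped to $[-w/2,w/2]$.

*The oracle estimates $\theta$ well.* Given $\theta$, the count $f(l,+)$ is binomial with mean $n(1+\theta_l)/(2D)$. Its mean and variance are at most $n/D\le3\nu n$. The event that the oracle fails at $(l,+)$ contributes at most $w^2/400$ to the mean squared error of $\hat\theta_l$. Hence

$$\mathbb E(\hat\theta_l-\theta_l)^2\le\frac{w^2}{400}+\frac{8D^2}{n^2}\big(4K\nu n+3\nu n\big)\le\frac{w^2}{400}+\frac{56K}Aw^2\le\frac{w^2}{200}.\tag{9}$$

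*A small server cannot do so.* Fix $\omega$, and let $P_\theta$ be the law of $(s_n,\sigma)$. The server's transitions do not depend on $\theta$. Differentiating the finite sum that defines $P_\theta$ therefore gives

$$\Pi\nabla_\theta\ln P_\theta(s_n,\sigma)=\mathbb E_\theta\Big[\sum_i\xi_i\ \Big|\ s_n,\sigma\Big].$$

Put $u=B/(JD)+D/\ell_0$. By Lemmas B.2 and B.3, and because $R^4/\lambda=\lambda D^2$, this vector has second moment at most $750n\lambda Du=3000ADu/w^2$ for every $\theta$.

We now use the van Trees argument [11]. Since $\varphi$ vanishes on the boundary of its support, integration by parts gives

$$\mathbb E\big\langle\hat\theta-\theta,\ \Pi\nabla_\theta\ln\big(\varphi(\theta)P_\theta(s_n,\sigma)\big)\big\rangle=\operatorname{tr}\Pi\ge D/2.$$

The score of $P_\theta$ is centered given $\theta$, so it is uncorrelated with the score of $\varphi$. The Cauchy–Schwarz inequality yields

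$$\frac1D\,\mathbb E\|\hat\theta-\theta\|^2\ge\frac{w^2}{160+12000Au}.$$

This holds for every $\omega$, and hence on average over $\omega$. Comparing with (9) gives $u\ge1/(300A)$. Since $D/\ell_0=1/(600A)$, we conclude that $B\ge JD/(600A)$. By (8), this is at least $c_K\min\{p,\sqrt{n/\nu}\}\log(\nu n)$. □
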